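# A METHOD OF RANDOM SECTIONS FOR INTEGRATION UNDER CONVEX QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized method is given for integrating $e^{q}$, with $q$ concave and quadratic, over a bounded set with nonempty interior defined by $m$ convex quadratic constraints in $n$ variables. The case $q=0$ is the volume. One weighted random affine section, of dimension $(m/\varepsilon)^{O(1)}$ regardless of $n$, gives the integral to relative error $\varepsilon$ with probability at least $1-\varepsilon$. A point drawn from a fresh section is within total variation distance $\varepsilon$ of the distribution proportional to $e^q$ on the whole set. Given an approximate analytic center, the setup takes $O(m^2(m+n)n^2L)$ real arithmetic operations and each estimate or sample takes $O(m^2n^2)$, in both cases plus $(mL/\varepsilon)^{O(1)}$. Here $L=\ln(mn\Theta/\varepsilon)$, and $\Theta\ge2$ bounds the variation of $q$ on the set. The exponents are large, so the gain over general methods is for $m$, $L$, and $1/\varepsilon$ below a small power of $n$.

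**Key words.** analytic center, quadratic constraints, volume computation, log-concave sampling, dimension reduction

**AMS(MOS) subject classifications.** 90C20, 52A38, 68W20

## 1. Introduction.

Our subject is the integral

$$
Z=\int_P e^{q(x)}\,dx,\qquad P=\{x\in\mathbb R^n\mid q_i(x)\ge b_i,\ i=1,\dots,m\},\tag{1.1.1}
$$

together with the probability distribution $\pi$ that has density $e^q/Z$ on $P$. The functions $q,q_1,\dots,q_m$ are concave and of degree at most two, and $P$ is bounded with nonempty interior. Volumes and Gaussian measures of intersections of ellipsoids are special cases.

Mehrotra and Sun [13] maximize $q$ over $P$ by following the analytic centers of the sets $P_z=P\cap\{q\ge z\}$. A Newton step costs $O((m+n)n^2)$ operations. Their bound on the number of steps involves $m$ but not $n$. We ask whether the dimension can be removed in the same way when these sets are to be measured or sampled.

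Randomized polynomial time volume computation began with Dyer, Frieze, and Kannan [5]. The later algorithms in [3] and [9] have bounds of order $n^3$ membership queries or more, and a query to $P$ costs order $mn^2$ operations for dense data. No guarantee for general convex bodies can go below order $n^2/\ln n$ queries [18]. Random walks built on barrier functions use the description of $P$, but their step bounds also grow polynomially with $n$ [11], [14].

Among deterministic results, Barvinok and Rudelson [2] use the analytic center to estimate the volume of a section of an orthant within a factor exponential in its codimension. Recent estimates for polytopes, within a factor exponential in the dimension, appear in [19]. The work closest to ours is that of De, Diakonikolas, and Servedio [4]. They approximate Gaussian probabilities of events defined by several quadratics, by splitting the quadratics into a part in few variables and a nearly Gaussian remainder. Their error is additive, whereas (1.1.1) calls for the relative accuracy of a very small probability.

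We show that (1.1.1) reduces to a log-concave problem on one random affine section of $P$, of dimension $(m/\varepsilon)^{O(1)}$. Starting from an approximate analytic center, the reduction costs as much as $O(m^2L)$ Newton steps, plus a term polynomial in $m$, $L$, and $1/\varepsilon$. In particular, there is an absolute constant $c>0$ such that, for $m,1/\varepsilon\le n^c$, the volume is estimated from such a center in $O(m^2n^3\ln n)$ operations. Each nearly uniform point then costs $O(m^2n^2)$. The query bounds cited above give order $mn^5$ or more for the volume. Our setup also determines $Z$ deterministically within a factor $e^{O(m)}$.

Several ingredients are borrowed. Writing a volume as a density of a maximum entropy distribution is the approach of Barvinok and Hartigan [1] and of [2]. Separating the large eigenvalues follows [4], and the Gaussian interpolation is of the kind used in [16]. Moving a sample along a parametric family to meet prescribed statistics goes back at least to [6]. The new elements are the random section and the proof that it reproduces both $Z$ and $\pi$.

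Section 2 describes the algorithm, and §3 proves that it is correct. Section 4 shows how to start it from an analytic center and counts the operations.

## 2. The basic algorithm.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The symbol $\gamma$ denotes the standard normal density on the subspace in which its argument varies. Assume $m\ge2$; a redundant constraint will be appended in §4. Fix $0<\varepsilon\le1/2$ and put

$$
\rho=C_0m/\varepsilon,\qquad \kappa=\rho^{-16},\qquad \eta=\rho^{-32}.\tag{2.1.1}
$$

Here $C_0$ is a sufficiently large absolute constant. In §§2 and 3, the constants in $O(\cdot)$ are absolute and do not depend on $C_0$.

For a positive vector $\lambda\in\mathbb R^m$ let

$$
u_i(x)=\lambda_i(q_i(x)-b_i),\qquad W=\int_{\mathbb R^n}\exp\Big(q(x)+\sum_iu_i(x)\Big)dx .
$$

If $W<\infty$, the normalized integrand is the density of a Gaussian vector $X$. We call $\lambda$ *balanced* if $W<\infty$ and $|\mathbb Eu(X)-\mathbf 1|\le\eta$. In that case the mean $\omega$ of $X$ lies in $\operatorname{int}P$ and maximizes $q+\sum_iu_i(\omega)\ln(q_i-b_i)$. For $q=0$ it is thus a weighted analytic center.

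Fix a balanced $\lambda$. An affine change of variables, which multiplies $Z$ and $W$ by a known factor, makes $X$ standard normal. Then

$$
\exp\Big(q(x)+\sum_iu_i(x)\Big)=W\gamma(x).\tag{2.1.2}
$$

Let $S$ consist of $m$ independent exponential variables of mean one, independent of everything else. Let $V\succeq I$ be the covariance matrix of $u(X)-S$, and let $J$ be the inverse of its Cholesky factor. Thus $JVJ^T=I$ and $\|J\|\le1$. Define $\mu_j$, $g_j$, and symmetric matrices $M_j$ by

$$
[J(u(x)-\mathbf 1)]_j=\mu_j+g_j^Tx-\tfrac12(x^TM_jx-\operatorname{tr}M_j).\tag{2.1.3}
$$

The vector $Y=J(u(X)-S)$ has mean $\mu$ and covariance $I$. Consequently,

$$
|\mu|\le\eta,\qquad \Big|\sum_j\theta_jg_j\Big|^2+\frac12\Big\|\sum_j\theta_jM_j\Big\|_F^2\le|\theta|^2\quad(\theta\in\mathbb R^m).\tag{2.1.4}
$$

Lemma 3.2 provides a subspace $H$ that contains every $g_j$ and satisfies

$$
\dim H\le m+4m/\eta^2,\qquad \sum_j|M_jt|^2\le\eta^2|t|^2\quad(t\in H^\perp).\tag{2.1.5}
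$$

With respect to $H\oplus H^\perp$, write

$$
M_j=\begin{pmatrix}A_j&C_j\\ C_j^T&T_j\end{pmatrix},\qquad T(\theta)=\sum_j\theta_jT_j,\qquad F_j(t)=\tfrac12(t^TT_jt-\operatorname{tr}T_j).
$$

Define the commuting $m\times m$ matrices

$$
\Gamma=\big(\tfrac12\operatorname{tr}T_iT_j\big)_{i,j},\qquad K=(\Gamma+\kappa I)^{-1},\qquad \Sigma=K(I+\kappa K).
$$

For $v\in H^\perp$, let $r(\theta\mid v)$ be the normal density on $\mathbb R^m$ with mean $-KF(v)$ and covariance $\Sigma$.

**ALGORITHM 2.1.**

*Initialization:* Obtain a balanced $\lambda$, and compute $H$ and the matrices above.

1. Draw a standard normal vector $v\in H^\perp$.
2. For $h\in H$ and $\theta\in\mathbb R^m$, define
$$
t=v+\tfrac12T(\theta)v,\qquad x=h+t,\qquad f_v(h,\theta)=\mathbf 1_P(x)\,e^{q(x)}\,\frac{r(\theta\mid v)}{\gamma(t)}.\tag{2.1.6}
$$
3. To estimate $Z$, return $Z_v=\int f_v\,dh\,d\theta$. To sample, draw $(h,\theta)$ with density $f_v/Z_v$ and return $x$. If this density is undefined, return any point.

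**End**

For fixed $v$, the point $x$ is an affine function of $(h,\theta)$. Step 3 therefore takes place on a parametrized section of $P$, again described by $m$ convex quadratic inequalities.

The idea is as follows. All directions in which the constraints have large normalized curvature are kept in $H$. The remaining directions affect the constraints through nearly Gaussian fluctuations. Fixing $t=v$ would freeze the fluctuation $F(v)$. Moving along the $m$ vectors $T_jv$ nearly cancels it and supplies a fresh one, while almost preserving the normal distribution of $t$.

## 3. The section theorem and its proof.

**THEOREM 3.1.** *Let $P$ and $q$ be as in §1, let $m\ge2$ and $0<\varepsilon\le1/2$, and let $\lambda$ be balanced. Then the function $f_v$ of Algorithm 2.1 has at most $(C_0m/\varepsilon)^{65}$ variables, and the following hold.*

(a) *With probability at least $1-\varepsilon$, $f_v$ is log-concave and $|Z_v/Z-1|\le\varepsilon$.*

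(b) *The distribution of the returned point, taken over both $v$ and $(h,\theta)$, is within total variation distance $\varepsilon$ of $\pi$.*

We use three known facts.

**(F1)** Marginals of log-concave functions are log-concave [17].

**(F2)** Let $\varphi$ be a log-concave density on $\mathbb R^m$, $m\ge2$, with mean zero and covariance $I$. Then $|\ln\varphi(y)-\ln\varphi(0)|=O(m|y|)$ for $|y|\le1/9$. Moreover, $\sup\varphi\le e^{O(m)}\varphi(0)$ and $e^{-O(m)}\le\varphi(0)\le e^{O(m\ln m)}$ [12, Thm. 5.14].

**(F3)** A polynomial $U$ of degree at most two in Gaussian variables satisfies $(\mathbb E|U|^p)^{1/p}\le(p-1)(\mathbb E|U|^2)^{1/2}$ for $p\ge2$ [8, Chap. 5]. By Minkowski's inequality this also holds for vectors of such polynomials.

We begin by constructing $H$.

**LEMMA 3.2.** *A subspace that contains $g_1,\dots,g_m$ and satisfies (2.1.5) can be computed from the $g_j$ and $M_j$ in $O((m+\ln n)n^3)$ operations.*

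*Proof.* The matrix $N=\sum_jM_j^2$ has trace at most $2m$ by (2.1.4). Let $l=1+\lceil\log_2n\rceil$. Apply Cholesky elimination with largest diagonal pivots to $N^l$, and stop when every remaining diagonal entry is at most $\eta^{2l}/n$. If this takes $k$ steps, then

$$
N^l=\sum_{i=1}^kw_iw_i^T+N',\qquad N'\succeq0,\qquad \operatorname{tr}N'\le\eta^{2l}.
$$

For a unit vector $t$ orthogonal to all $w_i$, Jensen's inequality gives $(t^TNt)^l\le t^TN^lt\le\eta^{2l}$.

If $k\ge1$, the product of the pivots is a principal minor of $N^l$. It is at most the product of the $k$ largest eigenvalues, hence at most $(2m/k)^{lk}$. It is also at least $(\eta^{2l}/n)^k$. Thus $k\le2mn^{1/l}/\eta^2\le4m/\eta^2$. Take $H$ to be the span of the $w_i$ and the $g_j$. □

By (2.1.4) and (2.1.5), $C_j$ and $T_j$ have operator norm at most $\eta$ and Frobenius norm at most $\sqrt2$. Also $\|T(\theta)\|\le\eta|\theta|$ and $0\preceq\Gamma\preceq I$. Diagonalizing $\Gamma$ gives

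$$
I-\Gamma K=\kappa K,\qquad \tfrac12I\preceq K\preceq\Sigma\preceq2K\preceq\tfrac2\kappa I,\qquad 0\preceq\Gamma-\Gamma\Sigma\Gamma=\kappa^2K^2\Gamma\preceq\kappa I.\tag{3.2.1}
$$

Put $\Delta_{ij}=\frac12(T_iv)^T(T_jv)-\Gamma_{ij}$. We call $v$ *regular* if

$$
|KF(v)|^2\le\rho/\kappa,\qquad \|\Delta\|_F\le\rho^2\eta,\tag{3.2.2}
$$

and, with $h$ standard normal in $H$,

$$
\sum_{i,j}\Big[(v^TC_i^TC_jv-\operatorname{tr}C_i^TC_j)^2+\mathbb E_h\big((C_iv)^T(g_j-A_jh)\big)^2\Big]\le\rho^4\eta^2.\tag{3.2.3}
$$

**LEMMA 3.3.** *The vector $v$ is regular with probability $1-O(m/\rho)$. For regular $v$, put $s=T(\theta)v$ and $t=v+s/2$. Then*

$$
|s|^2=2\theta^T(\Gamma+\Delta)\theta\le4|\theta|^2,\tag{3.3.1}
$$

$$
F(t)=F(v)+\Gamma\theta+\beta,\qquad |\beta|\le\eta(\rho^2|\theta|+|\theta|^2),\tag{3.3.2}
$$

*and $r(\theta\mid v)/\gamma(t)$ is log-concave in $\theta$. In particular, $f_v$ is log-concave.*

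*Proof.* The vector $F(v)$ has mean zero and covariance $\Gamma$. Hence $\mathbb E|KF(v)|^2=\operatorname{tr}K\Gamma K\le m/\kappa$.

For any matrix $B$ we have $\operatorname{Var}(v^TBv)\le2\|B\|_F^2$. It follows that $\mathbb E\Delta_{ij}^2\le\eta^2$, and that the first term in the brackets of (3.2.3) has mean at most $4\eta^2$. The second term has mean at most $\eta^2\mathbb E|g_j-A_jh|^2\le2\eta^2$. Markov's inequality proves the first assertion.

The definition of $\Delta$ gives (3.3.1). Expanding $F$ gives $\beta_j=(\Delta\theta)_j+\frac18s^TT_js$. By (2.1.5), the vector $(s^TT_js)_j$ has norm at most $\eta|s|^2$, and (3.3.2) follows.

Finally, the Hessian of $-\ln(r(\theta\mid v)/\gamma(t))$ is

$$
\Sigma^{-1}-\tfrac12(\Gamma+\Delta)\succeq\tfrac12(\kappa I-\Delta)\succeq0.\qquad\square
$$

The next lemma expresses $Z$ and $Z_v$ as values of densities on $\mathbb R^m$. Fix a regular $v$ and a vector $a\in\mathbb R^m$. Let $h$ be standard normal in $H$, and let $\xi$ be an independent normal vector with mean $a$ and covariance $I$. With $x$ as in (2.1.6), put

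$$
\theta=-KF(v)+\Sigma^{1/2}\xi,\qquad Y_{v,a}=J(u(x)-S).
$$

The first formula also defines $\xi$ as an affine function of $\theta$.

**LEMMA 3.4.** *The vectors $Y$ and $Y_{v,a}$ have log-concave densities $\varphi$ and $\varphi_{v,a}$, and*

$$
\varphi(0)=\frac{\sqrt{\det V}}{W}\,Z,\qquad \varphi_{v,a}(0)=\frac{\sqrt{\det V}}{W}\int e^{a^T\xi-|a|^2/2}f_v\,dh\,d\theta.\tag{3.4.1}
$$

*Proof.* Write $y'=J^{-1}y$. For fixed $x$, the density of $J(u(x)-S)$ at $y$ is

$$
\sqrt{\det V}\,e^{\sum_i(y_i'-u_i(x))}\mathbf 1\{u(x)\ge y'\}
=\frac{\sqrt{\det V}}{W\gamma(x)}\,e^{q(x)+\sum_iy_i'}\mathbf 1\{u(x)\ge y'\},
$$

by (2.1.2). To obtain $\varphi$, integrate this against $\gamma(x)\,dx$. To obtain $\varphi_{v,a}$, integrate it against $\gamma(h)r(\theta\mid v)e^{a^T\xi-|a|^2/2}\,dh\,d\theta$ and use $\gamma(x)=\gamma(h)\gamma(t)$.

Each integrand is jointly log-concave in $y$ and the variables of integration. In the second case this uses Lemma 3.3. Apply (F1), and then set $y=0$. □

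We compare the two densities by means of the test function

$$
\psi(y)=\exp\big(-\sqrt{1+\rho^4|y|^2}\big).
$$

Differentiation shows that

$$
0<\psi\le1,\qquad |\nabla\psi|\le\rho^2\psi,\qquad \|\nabla^2\psi\|_F\le\sqrt m\,\rho^4\psi.\tag{3.4.2}
$$

The factor $\psi$ in the last two bounds is what will give a relative error.

**LEMMA 3.5.** *Let $Y'$ have a log-concave density $\varphi'$ on $\mathbb R^m$, with $|\mathbb EY'|\le1/\rho$ and covariance between $I/2$ and $2I$. Then $\varphi'(0)\ge e^{-O(m)}$ and*

$$
\mathbb E\psi(Y')=(1+O(m/\rho))\,\varphi'(0)\int\psi\ \ge\ e^{-\rho^2}.
$$

*Proof.* Apply (F2) after standardizing $Y'$. This gives $\varphi'(0)\ge e^{-O(m)}$, $\sup\varphi'\le e^{O(m)}\varphi'(0)$, and

$$
\varphi'(y)=(1+O(m/\rho))\varphi'(0)\qquad(|y|\le1/\rho).
$$

Since $e^{-1-\rho^2|y|}\le\psi(y)\le e^{-\rho^2|y|}$, we have

$$
\int_{|y|>1/\rho}\psi\le e^{-\rho/2}\int e^{-\rho^2|y|/2}dy\le 2^me^{1-\rho/2}\int\psi .
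$$

This region therefore contributes a relative error of $e^{O(m)-\rho/2}=O(1/\rho)$, which proves the equality. The lower bound follows from $\int\psi\ge e^{-2}(\rho^2\sqrt m)^{-m}$. □

**LEMMA 3.6.** *Let $w$ be a standard normal vector. Let $Y^0\in\mathbb R^m$ be the sum of a vector of polynomials of degree at most two in $w$ and a random vector independent of $w$. For vectors $\ell_j$ and symmetric matrices $D_j$, put*

$$
R_j=\ell_j^Tw+\tfrac12(w^TD_jw-\operatorname{tr}D_j),\qquad \sigma_j=\ell_j+\tfrac12D_jw .
$$

*Let $G$ be an independent centered normal vector with covariance $\Omega$, and let $\delta$ be a vector of polynomials of degree at most two in $w$. Suppose that $\mathbb E|\delta|^2\le\zeta^2$ and, with gradients taken in $w$,*

$$
\sum_{i,j}\mathbb E\big[(\sigma_i^T\nabla Y_j^0)^2+(\sigma_i^T\nabla R_j-\Omega_{ij})^2\big]\le\zeta^2.\tag{3.6.1}
$$

*Then, for every $p\ge2$,*

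$$
\big|(\mathbb E\psi(Y^0-R-\delta))^{1/p}-(\mathbb E\psi(Y^0+G))^{1/p}\big|\le3\sqrt m\,\rho^4\zeta .
$$

*Proof.* If a smooth function $U$ and its gradient have polynomial growth, Gaussian integration by parts gives

$$
\mathbb E[R_iU(w)]=\mathbb E[\sigma_i^T\nabla U(w)].\tag{3.6.2}
$$

Set $Y_\alpha=Y^0-R\cos\alpha+G\sin\alpha$ and $\chi(\alpha)=\mathbb E\psi(Y_\alpha)$ for $0\le\alpha\le\pi/2$. Differentiate, apply (3.6.2), and integrate by parts in $G$. The result is

$$
\chi'(\alpha)=\sin\alpha\sum_{i,j}\mathbb E[\partial_{ij}\psi(Y_\alpha)\,\Xi_{ij}],\qquad
\Xi_{ij}=\sigma_i^T\nabla Y^0_j-\cos\alpha\,(\sigma_i^T\nabla R_j-\Omega_{ij}).
$$

The entries of $\Xi$ have degree at most two, and $\mathbb E\|\Xi\|_F^2\le2\zeta^2$. Hölder's inequality, the bound $\psi\le1$, and (F3) yield

$$
\mathbb E[\psi(Y_\alpha)\|\Xi\|_F]\le\chi(\alpha)^{1-1/p}(p-1)\sqrt2\,\zeta .
$$

By (3.4.2), $|(\chi^{1/p})'|\le\sqrt{2m}\,\rho^4\zeta\sin\alpha$. Thus $\chi^{1/p}$ changes by at most $\sqrt{2m}\,\rho^4\zeta$.

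Now use the same Hölder argument along $Y^0-R-\tau\delta$, $0\le\tau\le1$, with the gradient bound in (3.4.2). The further change is at most $\rho^2\zeta$. □

**LEMMA 3.7.** *If $v$ is regular, then $Z_v=(1+O(m/\rho))Z$. Under the density $f_v/Z_v$, the event $|\theta|>2\rho^{10}$ has probability at most $1/\rho$.*

*Proof.* Put $\zeta=\rho^{-7}$, $\Omega_{ij}=\operatorname{tr}C_i^TC_j+\Gamma_{ij}$, and

$$
Y^0_j=\mu_j+g_j^Th-\tfrac12(h^TA_jh-\operatorname{tr}A_j)-[J(S-\mathbf 1)]_j .
$$

For any $x=h+t$, (2.1.3) reads

$$
[J(u(x)-S)]_j=Y_j^0-h^TC_jt-F_j(t).\tag{3.7.1}
$$

We apply Lemma 3.6 twice, with the same law of $Y^0+G$.

*The whole space.* Take $w=X=(h,t)$, $R_j=h^TC_jt+F_j(t)$, and $\delta=0$, so that $Y=Y^0-R$. Here $\ell_j=0$, and $D_j$ is $M_j$ with the block $A_j$ replaced by zero. Thus $\|D_j\|\le2\eta$ and $\|D_j\|_F\le\sqrt2$.

The variable $\sigma_i^T\nabla R_j=\frac12X^TD_iD_jX$ has mean $\Omega_{ij}$ and variance at most $4\eta^2$. The variable $\sigma_i^T\nabla Y^0_j=\frac12(C_it)^T(g_j-A_jh)$ has second moment at most $\eta^2$. Hence (3.6.1) holds. Since $\mathbb E[R\mid h,S]=0$, we also have

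$$
\operatorname{Cov}Y^0+\Omega=I.\tag{3.7.2}
$$

*The section.* By (3.2.1), $F(v)+\Gamma\theta=\kappa KF(v)+\Gamma\Sigma^{1/2}\xi$. So (3.3.2) and (3.7.1) give $Y_{v,a}=Y^0-R'-\delta$, where

$$
R'_j=h^TC_jv+(\Gamma\Sigma^{1/2}\xi)_j,\qquad \delta_j=\tfrac12h^TC_js+\beta_j+\kappa(KF(v))_j .
$$

Suppose $|a|\le1$. Then (3.2.1) and (3.2.2) imply $\mathbb E|\theta|^4=O(\rho^{34})$. Also, $h$ is independent of $s$, and $\sum_j|C_js|^2\le4\eta^2|\theta|^2$. The three parts of $\delta$ therefore have root mean square norms $O(\eta\rho^{17/2})$, $O(\eta\rho^{17})$, and at most $\rho^{-15/2}$. Hence $\mathbb E|\delta|^2\le\zeta^2$.

For $a=0$, take $w=(h,\xi)$. Then $\delta$ has degree at most two in $w$, and $R'$ is linear. The corresponding vectors $\sigma_i'$ satisfy

$$
\sigma_i'^T\nabla R'_j=v^TC_i^TC_jv+(\Gamma\Sigma\Gamma)_{ij},\qquad \sigma_i'^T\nabla Y_j^0=(C_iv)^T(g_j-A_jh).
$$

By (3.2.1) and (3.2.3), the sum in (3.6.1) is at most $2\rho^4\eta^2+2m\kappa^2\le\zeta^2$.

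By (3.6.2), the means of the two displayed expressions are $\operatorname{Cov}(R_i',R_j')$ and $\operatorname{Cov}(R'_i,Y_j^0)$. Together with (3.7.2), this gives $\|\operatorname{Cov}(Y^0-R')-I\|\le3\zeta$. Changing $a$ only translates $R'$. Therefore

$$
\|\operatorname{Cov}Y_{v,a}-I\|=O(\zeta)\quad(|a|\le1),\qquad |\mathbb EY_{v,0}|\le\eta+\zeta.\tag{3.7.3}
$$

*Comparison.* Take $p=\rho^2$. By Lemma 3.6, $(\mathbb E\psi(Y))^{1/p}$ and $(\mathbb E\psi(Y_{v,0}))^{1/p}$ differ by at most $6\sqrt m\,\rho^{-3}$. By Lemma 3.5, the first is at least $1/e$. Thus

$$
\frac{\mathbb E\psi(Y_{v,0})}{\mathbb E\psi(Y)}=\big(1+O(\sqrt m\,\rho^{-3})\big)^{\rho^2}=1+O(m/\rho).
$$

Lemma 3.5 applies to both vectors, so $\varphi_{v,0}(0)/\varphi(0)=1+O(m/\rho)$. By (3.4.1), this ratio is $Z_v/Z$.

*The size of $\theta$.* Let $a$ be a coordinate vector or its negative. By (3.4.1), the mean of $e^{a^T\xi}$ under $f_v/Z_v$ is $e^{1/2}\varphi_{v,a}(0)/\varphi_{v,0}(0)$. By (3.7.3), (F2), and Lemma 3.5, this is at most $e^{O(m\ln m)}$.

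Markov's inequality now bounds the probability that some $|\xi_j|$ exceeds $\rho^{3/2}$ by

$$
2m\exp\big(O(m\ln m)-\rho^{3/2}\big)\le1/\rho .
$$

Outside this event $|\xi|\le\rho^2$, and so $|\theta|\le\rho^{17/2}+\sqrt2\,\rho^{10}\le2\rho^{10}$. □

The last lemma says that the move from $v$ to $t$ is almost reversible with respect to Gaussian measure.

**LEMMA 3.8.** *Let $v$ be regular and $|\theta|\le2\rho^{10}$. Then $I+\frac12T(\theta)$ is positive definite, and $t=v+\frac12T(\theta)v$ satisfies*

$$
\frac{\gamma(t)\,r(-\theta\mid t)\,\det(I+\frac12T(\theta))}{\gamma(v)\,r(\theta\mid v)}=1+O(\rho^{-2}).
$$

*Proof.* Write $T=T(\theta)$ and $F=F(v)$. We have $\|T\|\le\eta|\theta|\le1$ and $\operatorname{tr}T^2=2\theta^T\Gamma\theta$. Hence

$$
\ln\det(I+\tfrac12T)=\tfrac12\operatorname{tr}T-\tfrac14\theta^T\Gamma\theta+O(\eta|\theta|^3).
$$

By (3.3.1), $\ln(\gamma(t)/\gamma(v))=-\frac12v^TTv-\frac14\theta^T(\Gamma+\Delta)\theta$. Adding the two expressions gives

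$$
\ln\frac{\gamma(t)\det(I+\frac12T)}{\gamma(v)}=-\theta^TF-\tfrac12\theta^T\Gamma\theta+O(\eta\rho^{30}).\tag{3.8.1}
$$

Put $y_1=KF+\theta$ and $y_2=KF-\kappa K\theta$. By (3.3.2), $-\theta+KF(t)=y_2+K\beta$. Since $y_1-y_2=(I+\kappa K)\theta$ and $y_1+y_2=K(2F+\Gamma\theta)$, the definition of $\Sigma$ gives

$$
\tfrac12\big(y_1^T\Sigma^{-1}y_1-y_2^T\Sigma^{-1}y_2\big)=\theta^TF+\tfrac12\theta^T\Gamma\theta .
$$

Furthermore, $\|\Sigma^{-1}K\|\le1$, $|y_2|\le3\rho^{10}$, and $|\beta|=O(\eta\rho^{20})$. Replacing $y_2$ by $y_2+K\beta$ thus changes the left side by at most $|y_2||\beta|+|\beta|^2/\kappa=O(\rho^{-2})$. Therefore

$$
\ln\frac{r(-\theta\mid t)}{r(\theta\mid v)}=\theta^TF+\tfrac12\theta^T\Gamma\theta+O(\rho^{-2}).\tag{3.8.2}
$$

Add (3.8.1) and (3.8.2). □

*Proof of Theorem 3.1.* The number of variables is at most $2m+4m\rho^{64}\le\rho^{65}$. Since $m/\rho=\varepsilon/C_0$, part (a) follows from Lemmas 3.3 and 3.7.

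For (b), let $\mathcal E$ be the event that $v$ is regular and $|\theta|\le2\rho^{10}$. The same two lemmas show that $\mathcal E$ has probability $1-O(m/\rho)$. On $\mathcal E$, the triple $(v,h,\theta)$ has density $\gamma(v)f_v(h,\theta)/Z_v$.

For fixed $\theta$, make the invertible linear substitution $v\mapsto t$. By Lemmas 3.7 and 3.8, the density of $(x,\theta)$ on the image of $\mathcal E$ is

$$
\frac{\mathbf 1_P(x)e^{q(x)}}{Z_v}\cdot\frac{\gamma(v)r(\theta\mid v)}{\gamma(t)\det(I+\frac12T(\theta))}
=(1+O(m/\rho))\,\frac{\mathbf 1_P(x)e^{q(x)}}{Z}\,r(-\theta\mid t).
$$

For fixed $x$, the factor $r(-\theta\mid t)$ integrates to one over $\mathbb R^m$. Thus every measurable set $\mathcal A$ satisfies

$$
\Pr(x\in\mathcal A)\le\pi(\mathcal A)+O(m/\rho).
$$

This proves (b). □

## 4. Initialization and cost of the algorithm.

We count real arithmetic operations and comparisons at unit cost. Square roots, exponentials, logarithms, and uniform or normal random draws also have unit cost.

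Let $\mathcal B(x)=-\sum_i\ln(q_i(x)-b_i)$. The starting assumption is that we know a point $x^0\in\operatorname{int}P$ with

$$
\nabla\mathcal B(x^0)^T\,\nabla^2\mathcal B(x^0)^{-1}\,\nabla\mathcal B(x^0)\le\tfrac14.\tag{4.1.1}
$$

This is weaker than the centering condition of [13]. Indeed, if the left side equals $\tau^2$, self-concordance gives $\mathcal B(x^0)-\min\mathcal B\ge\tau-\ln(1+\tau)$ [15, §4.1]. A normalized potential of at most $.003$ therefore implies (4.1.1). In particular, every iterate $x^k$ of [13] is a valid starting point for $P_{z^k}$, with the constraint $q\ge z^k$ listed $m$ times.

**THEOREM 4.1.** *Let $P$ and $q$ be as in §1. Suppose that we are given a point satisfying (4.1.1), a number $\Theta\ge\max\{2,\ \max_Pq-\min_Pq\}$, and $0<\varepsilon\le1/2$. Put $L=\ln(mn\Theta/\varepsilon)$.*

(a) *A deterministic setup with $O(m^2(m+n)n^2L)+(mL/\varepsilon)^{O(1)}$ operations determines $Z$ within a factor $e^{O(m)}$.*

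(b) *After this setup, $O(m^2n^2)+(mL/\varepsilon)^{O(1)}$ operations suffice to estimate $Z$ to relative error $\varepsilon$ with probability at least $1-\varepsilon$. The same number suffices for each independent sample within total variation distance $\varepsilon$ of $\pi$.*

We first normalize the data. Choose coordinates with $x^0=0$ and $\nabla^2\mathcal B(0)=I$. Subtract $q(0)$ from $q$, and scale each constraint to have slack one at the origin. Then

$$
q(x)=a_0^Tx-\tfrac12x^TB_0x,\qquad s_i(x)\equiv q_i(x)-b_i=1+a_i^Tx-\tfrac12x^TB_ix,
$$

where $B_i\succeq0$, $\sum_{i\ge1}(a_ia_i^T+B_i)=I$, and $|\sum_{i\ge1}a_i|\le1/2$.

In these coordinates $P$ lies between the balls of radii $1$ and $4m$ about the origin. This is the usual Dikin ellipsoid estimate; compare [13, Lemmas 3.5 and 3.6], and see [20] for sharp constants. To check it, put $l_i=1+a_i^Tx$. If $|x|\le1$, then $x^TB_ix\le1-(l_i-1)^2\le2l_i$, so $x\in P$. If $x\in P$, then $2l_i\ge x^TB_ix\ge0$, so

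$$
|x|^2\le\sum_i(l_i^2+1)\le(m+|x|/2)^2+m,
$$

and hence $|x|\le4m$. The inner ball also shows that $|a_0|\le\Theta$ and $\|B_0\|\le2\Theta$.

Append the redundant constraint $1-|x|^2/(4m)^2\ge0$, and let $m$ denote the new number of constraints. We now have $|a_i|\le1$ and $B_i\preceq I$ for $i\ge1$, and $B_m\succeq I/(8m^2)$.

**LEMMA 4.2.** *A balanced $\lambda$ can be found in $O(m^2(m+n)n^2L+m^4L)$ operations. For this $\lambda$ we have $\|V\|\le e^{O(L)}$, and in the coordinates of §2 every $x\in P$ satisfies $|x|\le e^{O(L)}$.*

*Proof.* Put $a=a_0+\sum_i\lambda_ia_i$ and $B=B_0+\sum_i\lambda_iB_i$. The vector $X$ has mean $\omega=B^{-1}a$ and covariance $B^{-1}$. Up to an additive constant, $\ln W-\sum_i\ln\lambda_i$ equals

$$
\Phi(\lambda)=\sum_i\lambda_i+\tfrac12a^TB^{-1}a-\tfrac12\ln\det B-\sum_i\ln\lambda_i .
$$

Differentiation under the integral defining $W$ gives

$$
\lambda_i\partial_i\Phi=\mathbb Eu_i(X)-1,\qquad \nabla^2\Phi=\operatorname{Cov}s(X)+\operatorname{diag}(\lambda_i^{-2}).\tag{4.2.1}
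$$

Thus $\Phi$ is strictly convex. Since $B\preceq(2\Theta+\sum_i\lambda_i)I$, it tends to infinity at the boundary of the positive orthant and at infinity. At its minimizer $\lambda^*$,

$$
\lambda_i^*s_i(\omega)=1+\tfrac12\lambda_i^*\operatorname{tr}(B_iB^{-1}).
$$

Hence $\omega\in P$, so $s_i(\omega)\le5m$ and $\lambda_i^*\ge1/(5m)$. Since $\omega$ maximizes $q+\sum_i\lambda_i^*s_i$, comparison with the origin gives

$$
\sum_i\lambda_i^*\le q(\omega)+\sum_i\lambda_i^*s_i(\omega)\le\Theta+m+n/2 .
$$

Therefore $\lambda^*$ lies in the cube $[1/(5m),\ \Theta+m+n]^m$.

On this cube, $\|B\|$, $\|B^{-1}\|$, and $|\omega|$ are at most $e^{O(L)}$. This proves the two stated bounds. By (4.2.1), it also shows that the eigenvalues of $\nabla^2\Phi$ lie between $e^{-O(L)}$ and $e^{O(L)}$. Consequently, $\Phi$ varies by at most $e^{O(L)}$ on the cube, and any point of the cube with $\Phi(\lambda)-\Phi(\lambda^*)\le e^{-CL}$ is balanced, for a suitable absolute constant $C$.

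The ellipsoid method minimizes a convex function on a cube in $\mathbb R^m$, to within a fraction $\tau$ of its variation, in $O(m^2\ln(m/\tau))$ iterations [15, §3.2]. Each iteration needs $O(m^2)$ operations and one evaluation of the function and its gradient. Evaluating $\Phi$ and $\nabla\Phi$ costs $O((m+n)n^2)$ operations. □

Step 3 of Algorithm 2.1 is carried out by general methods. We record the form that we need.

**LEMMA 4.3.** *Let $\mathcal K\subset\mathbb R^d$ be defined by $m+1$ convex quadratic inequalities and lie in the ball of radius $e^{L'}$ about the origin, where $L'\ge1$. Let $g$ be a convex quadratic function with $g\ge0$ on $\mathcal K$ and $\int_{\mathcal K}e^{-g}\ge e^{-L'}$. In $(dmL'/\varepsilon)^{O(1)}$ operations one can estimate this integral to relative error $O(\varepsilon)$ with probability $1-\varepsilon$, and sample from the corresponding distribution with total variation error $O(\varepsilon)$.*

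*Proof.* Let $\mathcal K_j=\mathcal K\cap\{g\le j\varepsilon\}$. On $\mathcal K$, the function

$$
(1-e^{-\varepsilon})\sum_{j\ge0}e^{-j\varepsilon}\mathbf 1_{\mathcal K_j}
$$

lies between $e^{-\varepsilon}e^{-g}$ and $e^{-g}$. Truncating the sum after $O((dL'+\ln(1/\varepsilon))/\varepsilon)$ terms loses at most a fraction $\varepsilon$ of the integral. So does discarding any collection of sets $\mathcal K_j$ that have volume at most $\varepsilon e^{-L'}$.

For each remaining $j$, the shallow-cut ellipsoid method either certifies such a small volume or finds concentric inner and outer ellipsoids with ratio $d^{O(1)}$, in polynomial time [7, Thm. 4.6.1]. For a body so rounded, the volume can be estimated to relative error $\varepsilon$, and a point drawn within total variation distance $\varepsilon$ of uniform, in time polynomial in $d$ and $1/\varepsilon$ [5], [12]. Repetition makes the total failure probability at most $\varepsilon$.

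Sum the estimated terms to obtain the integral. To sample, choose $j$ in proportion to its estimated term and draw from $\mathcal K_j$. □

*Proof of Theorem 4.1.* Find $\lambda$ by Lemma 4.2. Changing coordinates and forming $V$, the $M_j$, their blocks, and $\Gamma$ costs $O(mn^3+m^2n^2+m^3)$ operations. Together with Lemma 3.2, this gives the setup bound. We also store the restrictions of the quadratic forms to $H$.

By (3.4.1), $Z=\varphi(0)W/\sqrt{\det V}$, and $W$ is an explicit Gaussian integral. Lemma 3.5 gives $\varphi(0)\ge e^{-O(m)}$. The slicing theorem of Klartag and Lehec [10], in its equivalent form for densities, says that a log-concave density on $\mathbb R^m$ with covariance $I$ is bounded by $e^{O(m)}$. Thus $W/\sqrt{\det V}$ is the estimate required in (a). The slicing theorem is used nowhere else.

For (b), draw $v$. Forming the vectors $T_jv$ and the coefficients of all the quadratics in the variables $(h,\theta)$ takes $O(m^2n^2+m^3n)=O(m^2n^2+m^4)$ operations.

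Suppose $v$ is regular. We apply Lemma 4.3 to

$$
\mathcal K=\{(h,\theta)\mid x\in P,\ |\theta|\le2\rho^{10}\},\qquad e^{-g}=f_v/W\ \text{ on }\mathcal K .
$$

The quadratic $g$ is convex by Lemma 3.3. By (2.1.2) and $\Sigma\succeq I/2$,

$$
e^{-g}=\gamma(h)\,r(\theta\mid v)\,e^{-\sum_iu_i(x)}\le1\quad\text{on }\mathcal K .
$$

Lemmas 3.4, 3.7, and 4.2 give

$$
\int_{\mathcal K}e^{-g}\ge\frac{\varphi(0)}{2\sqrt{\det V}}\ge e^{-O(mL)},
$$

and $\mathcal K$ lies in a ball of radius $e^{O(L)}$. So we may take $L'=O(mL)$ and $d\le\rho^{65}$. By Lemma 3.7, the restriction on $\theta$ removes at most a fraction $1/\rho$ of $Z_v$.

Regularity need not be tested: we stop the subroutine at its operation bound and count an irregular $v$ as a failure. Returning a point to the original coordinates costs $O(n^2+mn)$ operations. By Theorem 3.1, all errors and failure probabilities add up to $O(\varepsilon)$. Replacing $\varepsilon$ by a fixed fraction of itself completes the proof. □

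We have not tried to optimize the exponents in (2.1.1), and the method is not practical with these values. For sampling, our bound is polynomial in $1/\varepsilon$; we do not prove one that is polynomial in $\ln(1/\varepsilon)$. Bit complexity is also not addressed.
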